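# Nearly Sharp Bounds for Uncertain Elliptic Finite Element Equations in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how sharply the solutions of a finite element system can be bounded when each of its $N$ elements has its own uncertain coefficients. We consider problems with a fixed ellipticity constant, discretized by linear elements on quasi-uniform meshes of a fixed polyhedron in two or three dimensions. We give a deterministic algorithm that encloses the range of any linear output with additive error $\varepsilon$, in the energy normalization, using $2^{\mathrm{poly}(1/\varepsilon)}N\log^2N$ operations. The uncertainty need not be small. Under the same assumptions, the algorithm yields ellipsoids of nearly minimal trace for a fixed number of outputs, and nearly optimal discrete material designs. General networks behave very differently. For identical resistors with any fixed tolerance, driven by a unit voltage, it is NP-hard to decide whether a potential always stays below $\varepsilon$ or can exceed $1-\varepsilon$.

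**Keywords:** Uncertain linear equations, interval finite elements, approximation schemes, tolerance analysis.

## 1 Introduction

This paper presents an approximation scheme for the worst-case analysis of uniformly elliptic finite element equations, and shows that no such scheme exists for the potentials of general resistor networks, unless P = NP.

Calafiore and El Ghaoui [9] bound the solution set of uncertain linear equations (ULE) by an ellipsoid computed from a semidefinite relaxation. They leave open how sharp such bounds are, and point to more expensive relaxations as a way of improving them. One of their motivating applications is structural mechanics, where the number of uncertain stiffnesses grows with the mesh. Guaranteed enclosures for this application have been obtained by interval methods [15, 17] and by semidefinite programming [13]. The same mathematical problem arises when the coefficients are design variables, where it is treated by homogenization [1] or by local search [2].

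For general interval matrices, the basic questions are NP-hard [19, 21]. For finite element matrices, to our knowledge, no earlier method combines polynomial cost with an error that can be prescribed at a fixed level of uncertainty. The difficulty is that the problem is non-convex, and that every element interacts with every other. These interactions decay like $|x|^{-d}$ in dimension $d$, so all length scales contribute equally.

Here, we show that any prescribed additive accuracy can be reached in nearly linear time, provided that the domain, the ellipticity constant and the quasi-uniformity constant of the mesh are fixed (Theorem 2.1). The uncertainty sets may vary arbitrarily from one element to the next. The algorithm returns a guaranteed bound, together with coefficients that nearly attain it. Its cost is exponential in a power of $1/\varepsilon$, so the result concerns complexity, and we make no claim of practical efficiency.

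In the second part of the paper, we turn to the range of a nodal potential in a resistor network. On square and cubic grids with conductances in a fixed positive range, our scheme applies (Corollary 3.1). If either the grid or the fixed range is given up, then no polynomial-time method has an essentially better worst-case error than the maximum principle, unless P = NP (Theorem 3.1; the grid there is three-dimensional).

The proofs borrow several ideas. Carrying a compatible gradient and an equilibrated flux together goes back to Prager and Synge [20], and a closely related penalty formulation is used in [14]. We combine it with multilevel splittings [7, 8, 18], wavelet compression [6], and polynomial approximation of band matrices [12]. Dynamic programming on a shifted quadtree comes from Arora's scheme for the travelling salesman problem [3], and the particular shifts come from Chan [10]. Discarding Haar functions near cell boundaries is in the spirit of [16]. The new point is that the space of compatible and equilibrated fields can be approximated on a tree with a *bounded* amount of information per cell. By orthogonality, the errors do not accumulate over the scales.

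The paper is arranged as follows. Section 2 describes the model and the algorithm, with its cost analyzed in Section 2.3 and interval uncertainty treated in Section 2.4. Section 3 deals with resistor networks, and Section 4 concludes. The main technical lemma is proved in the Appendix.

### 1.1 Notation and preliminaries

**Meshes.** Fix $d\in\{2,3\}$, a connected Lipschitz polyhedron $\Omega\subseteq(0,1)^d$, a triangulation $\mathcal T_0$ of $\Omega$, and a non-empty union $D$ of its boundary facets. A *mesh* is a conforming triangulation of $\Omega$ into $N\ge2$ simplices $T$, called elements, such that $D$ is a union of facets. It need not refine $\mathcal T_0$. We assume that, for some $h$, every element has diameter at most $h$ and contains a ball of radius $h/\varrho$. Let $V$ be the space of continuous piecewise linear functions $\Omega\to\mathbb R^m$ that vanish on $D$.

The letters $c,C$ denote positive constants that depend only on $\Omega,\mathcal T_0,D,\varrho,m$ and on the constant $\Lambda$ introduced below. The algorithms may depend on these constants. An *operation* is a real arithmetic operation, a comparison, a floating point rounding, or a table look-up.

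**Fields.** Dyadic cubes of level $j$ are the sets $2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$. The *center* of an element is its barycenter. Choose $J\ge1$, with $ch\le2^{-J}\le Ch$, so that no cube of level $J$ contains two centers. We add as *dummy elements* the cubes of level $J$ in $[0,1)^d$ that do not meet $\overline\Omega$.

A *field* is a vector function that is constant on each element. Norms and inner products of fields are those of $L^2$. Gradients are extended by zero to the dummy elements, and we set

$$\mathcal G\doteq\nabla V,\qquad \mathcal Z\doteq\mathcal G\times\mathcal G^\perp,$$

where the complement is taken among fields with values in $\mathbb R^{md}$. The orthogonal projector onto $\mathcal Z$ is denoted by $\Pi$.

**Haar basis.** For a dyadic cube $Q$ of level $j\le J$, let $\hat Q$ be the union of the elements with center in $Q$. If $\hat Q$ is not empty, then

$$c2^{-jd}\le|\hat Q|\le C2^{-jd}.\tag{1.1}$$

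Indeed, $\hat Q$ lies within $Ch$ of $Q$, contains an element, and contains all points of $Q$ farther than $Ch$ from $\partial Q\cup\partial\Omega$.

For each such $Q$ with $0\le j<J$, choose an orthonormal basis of the scalar fields that are supported on $\hat Q$, are constant on $\hat Q'$ for every child $Q'$ of $Q$, and, if $j\geq1$, have zero mean. Multiplying by coordinate vectors gives an orthonormal basis $\{\chi_\beta\}$ of all fields. We identify a field with its coefficients in this basis.

Let $\lambda Q$ denote the concentric dilation of $Q$. A matrix whose rows and columns are attached to cubes has *bandwidth* $r$ if the entries attached to $Q,Q'$ vanish unless $Q\subseteq2^rQ'$ and $Q'\subseteq2^rQ$. Bandwidths add under multiplication. In the Haar basis, a matrix of bandwidth $r$ has at most $C4^{dr}$ non-zero entries in each row and column.

## 2 Uncertain Finite Element Equations

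Let each element of the mesh carry a set $\mathcal U_T$ of pairs $\omega_T=(A_T,F_T)$, with $A_T\in\mathbb R^{md,md}$ and $F_T\in\mathbb R^{md}$. A choice $\omega=(A,F)$ of one pair per element is called *admissible*. It determines $u_\omega\in V$ through the linear equations

$$\langle A\nabla u_\omega-F,\nabla w\rangle=0,\qquad\forall w\in V.\tag{2.2}$$

We assume that every admissible $\omega$ satisfies

$$\|A_T\|\le\Lambda,\qquad\langle A\nabla w,\nabla w\rangle\ge\Lambda^{-1}\|\nabla w\|^2\quad\forall w\in V,\qquad\|F\|\le\Lambda.\tag{2.3}$$

This model includes heat conduction and, by Korn's inequality, linear elasticity, with moduli in a fixed positive range. It also includes trusses whose bars are the edges of the mesh and have stiffnesses comparable to $h^{d-2}$: each bar is assigned to one adjacent element.

The quantity to be bounded has the form $\Psi(\omega,e)=\sum_T\psi_T(\omega_T,e_T)$, where, for all admissible $\omega$ and all fields $e,e'$,

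$$|\Psi(\omega,e)-\Psi(\omega,e')|\le(1+\|e\|+\|e'\|)\,\|e-e'\|.\tag{2.4}$$

No convexity is required. After normalization, examples are linear outputs and plus or minus the squared distance to a target field. An arbitrary cost for the material used in each element may be added. On dummy elements we set $A_T,F_T,\psi_T$ to zero. Define

$$\Psi_{opt}\doteq\min_\omega\Psi(\omega,\nabla u_\omega).$$

We begin with two lemmas. The first involves only the mesh.

**Lemma 2.1.** *For $0<\theta\le1/2$ there is a matrix $\tilde\Pi$, of bandwidth $r\le C\log(1/\theta)$ in the Haar basis, such that $\|\tilde\Pi-\Pi\|\le\theta$. It can be computed in $\theta^{-C}N\log N$ operations.* ⋆

**Proof.** See Appendix A. □

The second lemma shows that a field near $\mathcal Z$ that nearly obeys the material law is near a true solution. For $v=(e,\sigma)$, put

$$\rho_\omega(v)\doteq\|\sigma-Ae+F\|,\qquad z_\omega\doteq(\nabla u_\omega,\;A\nabla u_\omega-F).$$

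**Lemma 2.2.** *For every admissible $\omega$ we have $z_\omega\in\mathcal Z$, $\|z_\omega\|\le C$, and*

$$\|v-z_\omega\|\le C\big(\rho_\omega(v)+\|v-\Pi v\|\big)\quad\text{for all fields }v.$$

⋆

**Proof.** The first two claims follow from (2.2) and (2.3). Write $\Pi v-z_\omega=(e',\sigma')\in\mathcal Z$. Then

$$\|\sigma'-Ae'\|=\rho_\omega(\Pi v)\le\rho_\omega(v)+(1+\Lambda)\|v-\Pi v\|.$$

Since $e'\in\mathcal G$ and $\sigma'\perp e'$, we have $\Lambda^{-1}\|e'\|^2\le\langle Ae'-\sigma',e'\rangle$. Hence $\|e'\|\le\Lambda\rho_\omega(\Pi v)$ and $\|\sigma'\|\le(1+\Lambda^2)\rho_\omega(\Pi v)$. □

Our main result is the following.

**Theorem 2.1.** *Let $\Omega,D,\varrho,m,\Lambda$ be fixed. Assume (2.3) and (2.4), and let each $\mathcal U_T$ be a list of at most $q$ pairs. For $0<\varepsilon\le1/2$, a deterministic algorithm finds an admissible $\hat\omega$ such that*

$$\Psi(\hat\omega,\nabla u_{\hat\omega})\le\Psi_{opt}+\varepsilon,$$

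*and computes $\Psi_{opt}$ to within $\varepsilon$, using at most*

$$2^{(1/\varepsilon)^C}\,q\,N\log^2N$$

*operations and evaluations of the functions $\psi_T$.* ⋆

The proof occupies Sections 2.1–2.3. Throughout, $\theta=c\varepsilon$ with $c$ sufficiently small, and $\tilde\Pi,r$ are given by Lemma 2.1.

### 2.1 Decoupling on a tree

We shall search among the fields $\tilde\Pi\xi=\sum_\beta\xi_\beta\tilde\Pi\chi_\beta$. If $\chi_\beta$ is attached to a cube $Q$ of level $j$, the bandwidth condition gives two properties:

1. $\tilde\Pi\chi_\beta$ vanishes on the elements with center outside $2^rQ$.
2. $\tilde\Pi\chi_\beta$ is constant on $\hat Q'$ for every dyadic cube $Q'$ of level $j+r+1$.

Let $M$ be the least odd integer with $M\ge d/\theta^2$, and let $b$ be the least integer with $2^b>M$. For each *shift* $i\in\{0,\dots,M-1\}$ we build a tree. Its *cells* of level $k=0,\dots,J$ are the dyadic cubes of level $k$, translated by $(i/M)(1,\dots,1)$, that contain a center. A root of level $-1$ contains all centers. There are at most $CN$ cells. The Haar basis is not shifted.

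Let $\beta$ be attached to $Q$ of level $j$, and put $k=j-r-b$. If $k<0$, we assign $\beta$ to the root. If $k\ge0$ and $2^rQ$ lies in a cell of level $k$, we assign $\beta$ to that cell. Otherwise $\beta$ is *discarded*.

**Lemma 2.3.** *For every field $z$ there is a shift for which the discarded Haar coefficients of $z$ have norm at most $\theta\|z\|$.* ⋆

**Proof.** Since $M$ is odd, $2^k(i-i')/M$ is not an integer for distinct shifts $i,i'$ and $k\ge0$. Parallel grid hyperplanes of level $k$ that belong to distinct shifts are therefore at least $2^{-k}/M$ apart. The side of $2^rQ$ is $2^{-k-b}<2^{-k}/M$. So, in each coordinate direction, this cube is cut for at most one shift. Each index is thus discarded for at most $d$ shifts, and the squared norm of the discarded part has average at most $(d/M)\|z\|^2$. □

Put $p=2r+b+1$. For a cell $S$ of level $k$, let $\mathcal V_S$ be the space of fields on the elements with center in $S$ whose value depends only on the unshifted dyadic cube of level $k+p$ containing the center. By properties 1 and 2, $\tilde\Pi\chi_\beta\in\mathcal V_S$ whenever $\beta$ is assigned to $S$. Restriction to a child $S'$ maps $\mathcal V_S$ into $\mathcal V_{S'}$. Both $\dim\mathcal V_S$ and the number of indices assigned to $S$ are at most

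$$n_0\doteq2md\,(2^p+1)^d\le\theta^{-C}.\tag{2.5}$$

Thus the combined effect on $S$ of all its ancestors is described by $n_0$ numbers, regardless of $N$.

### 2.2 The recursion and its accuracy

We next make these spaces finite. In $\mathcal V_S$ we use the orthonormal basis of normalized indicator functions. For a vector $w$ with at most $n_0$ coordinates, let $a$ be the largest power of two not exceeding $\max(\|w\|,N^{-1/2})$. For $0<t<1$, let $[w]_t$ be obtained by rounding each coordinate towards zero to a multiple of $ta/\sqrt{n_0}$. Then

$$\|[w]_t\|\le\|w\|,\qquad\|[w]_t-w\|\le t\max(\|w\|,N^{-1/2}).\tag{2.6}$$

On a ball of constant radius $R$, the number of values of $[\cdot]_t$ is at most

$$(C\sqrt{n_0}/t)^{n_0}\log N.\tag{2.7}$$

Fix a shift. Let $\xi$ vanish at the discarded indices, and let $\xi_S$ be its block assigned to $S$. No index is assigned to a cell of level $J$. Starting from $v_{root}=0$, define for each child $S'$ of $S$

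$$v_{S'}\doteq\big[(v_S+\tilde\Pi\xi_S)|_{S'}\big]_{\theta_k},\qquad\theta_k\doteq\frac{\theta}{2(J+1-k)^2},\tag{2.8}$$

where $k$ is the level of $S'$. Let $v(\xi)$ be the field formed by the $v_S$ of level $J$.

**Lemma 2.4.** *All fields occurring in (2.8) have norm at most $C(1+\|\xi\|)$, and*

$$\|v(\xi)-\Pi\xi\|\le C\theta(1+\|\xi\|).\tag{2.9}$$

⋆

**Proof.** Let $v^k$ be formed by the $v_S$ of level $k$, and let $\xi^k$ be the part of $\xi$ assigned to levels less than $k$. Put $d_k=\|v^k-\tilde\Pi\xi^k\|$, so that $d_{-1}=0$.

Before rounding, the field of level $k$ is at distance $d_{k-1}$ from $\tilde\Pi\xi^k$. Its norm is therefore at most $2\|\xi\|+d_{k-1}$. The cells of a level are disjoint and at most $CN$ in number, so (2.6) gives

$$d_k\le d_{k-1}+\theta_k\,(d_{k-1}+2\|\xi\|+C).$$

Since $\sum_k\theta_k\le\theta$, we obtain $d_k\le(\exp\theta-1)(2\|\xi\|+C)$. Finally, $\xi^J=\xi$ and $\|\tilde\Pi-\Pi\|\le\theta$. □

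Call $\xi$ *legal* if, for every $S$, the block $\xi_S$ equals $[w]_\theta$ for some $\|w\|\le R$, and $\|v_S+\tilde\Pi\xi_S\|\le R$. The constant $R$ is chosen below. The algorithm minimizes

$$\Phi(\omega,\xi)\doteq\Psi(\omega,e)+\theta^{-1}\rho_\omega(v(\xi))^2+\theta\|\xi\|^2,\qquad(e,\sigma)=v(\xi),\tag{2.10}$$

over all shifts, admissible $\omega$ and legal $\xi$.

For each shift, this is done exactly by dynamic programming. For a cell of level $J$, put

$$f_S(e,\sigma)=\sum_{T\text{ in }S}\ \min_{\omega_T}\Big\{\psi_T(\omega_T,e_T)+\theta^{-1}|T|\,|\sigma_T-A_Te_T+F_T|^2\Big\}.$$

For the other cells, put

$$f_S(v_S)=\min_{\xi_S}\Big\{\theta\|\xi_S\|^2+\sum_{S'\text{ child of }S}f_{S'}(v_{S'})\Big\}.\tag{2.11}$$

Here $v_{S'}$ is given by (2.8), $\xi_S$ obeys the two legality conditions at $S$, and an empty minimum is $+\infty$. Different subtrees share no decision variables. The minimum of (2.10) for this shift is therefore $f_{root}(0)$, and a minimizer is found by backtracking.

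The accuracy follows from two estimates.

1. *The minimum of $\Phi$ is at most $\Psi_{opt}+C\theta$.* Let $\omega^*$ be optimal, and apply Lemma 2.3 to $z^*=z_{\omega^*}$. Delete the discarded coefficients of $z^*$, and round each remaining block by $[\cdot]_\theta$. By (2.6), the resulting $\xi$ satisfies $\|\xi\|\le\|z^*\|\le C$ and $\|\xi-z^*\|\le C\theta$. By Lemma 2.4, whose constants do not involve $R$, it is legal if $R$ is a sufficiently large constant. Since $\Pi z^*=z^*$, (2.9) gives $\|v(\xi)-z^*\|\le C\theta$. Hence $\rho_{\omega^*}(v(\xi))\le C\theta$, and (2.4) gives $\Phi(\omega^*,\xi)\le\Psi_{opt}+C\theta$.

2. *For every shift and every pair $(\omega,\xi)$, we have $\Psi(\omega,\nabla u_\omega)\le\Phi(\omega,\xi)+C\theta$.* Let $t=\rho_\omega(v(\xi))$ and $\Delta=\|v(\xi)-z_\omega\|$. Lemma 2.2 and (2.9) give $\Delta\le C(t+\theta+\theta\|\xi\|)$. By (2.4) and Young's inequality, for sufficiently small $\theta$,
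$$\Psi(\omega,\nabla u_\omega)-\Psi(\omega,e)\le C\Delta+\Delta^2\le\theta^{-1}t^2+\theta\|\xi\|^2+C\theta.$$

Consequently, both $\min\Phi$ and the true value of the minimizing $\hat\omega$ are within $C\theta\le\varepsilon$ of $\Psi_{opt}$.

**Remark 2.1.** A given shift need not be accurate for all $\omega$. If we only restricted the space of displacements, the optimization could select an $\omega$ that exploits the resulting error. Carrying the flux $\sigma$ prevents this, since the second estimate holds for all $\omega$ simultaneously. ◀

### 2.3 Analysis of numerical complexity

For each shift, the tree, the bases of the spaces $\mathcal V_S$, and the coordinates of the fields $\tilde\Pi\chi_\beta$ in these bases are computed in $\theta^{-C}N\log N$ operations.

There are at most $C2^{kd}$ cells of level $k$. By (2.7), the number of pairs $(v_S,\xi_S)$ examined at such a cell is at most

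$$(Cn_0/\theta)^{2n_0}\,(J+1-k)^{2n_0}\log^2N.$$

Each pair costs at most $q\,\theta^{-C}$ operations and evaluations. Moreover,

$$\sum_{k\le J}2^{kd}(J+1-k)^{2n_0}\le CN\sum_{i\ge1}2^{-i}i^{2n_0}\le N(Cn_0)^{2n_0}.$$

Multiplying by the number $M\le C\theta^{-2}$ of shifts and using (2.5), we obtain the stated bound. This completes the proof of Theorem 2.1. □

In this generality, the dependence on $\varepsilon$ cannot be made polynomial.

**Proposition 2.1.** *Unless P = NP, the problem in Theorem 2.1 cannot be solved in time polynomial in the input length and $1/\varepsilon$, even for $d=2$, $m=3$ and suitable fixed $\Lambda,q$.* ⋆

**Proof.** Take the grid of spacing $1/n$ on the unit square, cut each square along its rising diagonal, and let $D$ be the bottom side.

Given a 3-SAT formula, padded if necessary, use one column of nodes for each variable and one row above $D$ for each clause. A label $a\in\{1,2,3,4\}$ at a node records the value of its variable, and whether its clause is satisfied by the variables up to that column. Nodes on $D$ have label $0$. That a labeling describes a satisfying assignment is a set of conditions on adjacent nodes, so it can be checked triangle by triangle.

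Give node $(i,j)$ the color $i+j\bmod3$, and represent its label by $a/n$ times the coordinate vector of that color. The difference along an edge then determines the labels at both ends. Let $\mathcal U_T$ consist of the pairs $(I,F_T)$, where $F_T$ is the gradient of a labeling that is correct on $T$. Take $\Psi=c\|e-F\|^2$.

If the formula is satisfiable, some admissible $F$ lies in $\mathcal G$, and $\Psi_{opt}=0$. Otherwise, for each admissible $F$, two adjacent triangles disagree about a label. Their values of $F$, applied to the unit tangent of the common edge, differ by at least $1/\sqrt2$, whereas those of $\nabla u_\omega$ agree. Hence $\Psi_{opt}\ge c/N$. □

### 2.4 Special case: interval uncertainty

Let now

$$A_T=A_T^0+\sum_{i=1}^{\ell}\delta_{T,i}A_T^i,\qquad|\delta_{T,i}|\le1,\tag{2.12}$$

with independent parameters and $\ell$ fixed. In nodal coordinates we obtain the ULE $K(\delta)x=y$, where $K(\delta)$ is the stiffness matrix and $y$ is a given load. Let $\mathcal X$ be its solution set. If $x$ represents $u\in V$, write $\|x\|_E=\|\nabla u\|$, and let $\|\cdot\|_*$ be the dual norm. As in [9], the size of the ellipsoid $\{\hat x+P^{1/2}z:|z|\le1\}$ is measured by $\operatorname{trace}P$.

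**Corollary 2.1.** *Assume that the matrices (2.12) satisfy the first two conditions in (2.3). Each of the following can be computed in $2^{\mathrm{poly}(1/\varepsilon)}N\log^2N$ operations.*

*(a) For any vector $a$, an interval containing $\{a^Tx:x\in\mathcal X\}$, whose endpoints are within $\varepsilon\|a\|_*\|y\|_*$ of the exact ones.*

*(b) For any matrix $Y$ with a fixed number $k$ of rows and $|Yx|\le\|x\|_E$ for all $x$, an ellipsoid containing $Y\mathcal X$, with*

$$\sqrt{\operatorname{trace}P}\le\sqrt{\operatorname{trace}P_{opt}}+\varepsilon\|y\|_*,$$

*where $P_{opt}$ is optimal among all ellipsoids containing $Y\mathcal X$.* ⋆

**Proof.** Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. By Remark A.1, we can compute the fields in $\mathcal G$ that represent $y$ and $a$, with relative error $\varepsilon'$. After scaling, call them $F$ and $G$, with $\|F\|=\|G\|=1$. Restrict each parameter to a grid of spacing at most $\varepsilon'$. By (2.3), these changes perturb the outputs by $O(\varepsilon')$. Apply Theorem 2.1 to $\Psi=\pm\langle G,e\rangle$, and widen the resulting interval by $O(\varepsilon')$. This proves (a).

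For (b), keep this normalization of $y$, and apply (a) to $Y^Tw$ for $w$ in an $\varepsilon'$-net of the unit sphere of $\mathbb R^k$. The resulting slabs intersect in a polytope that contains $Y\mathcal X$ and has radius $O(1)$. Its support function exceeds that of $Y\mathcal X$ by $O(\varepsilon')$ on the net, and hence in every direction. So it lies within distance $t=O(\varepsilon')$ of the optimal ellipsoid.

Put $\alpha=\sqrt{\operatorname{trace}P_{opt}}$ and $\beta=t\sqrt k$. By the Cauchy–Schwarz inequality, the $t$-neighborhood of that ellipsoid lies in the concentric ellipsoid with matrix $(\alpha+\beta)(P_{opt}/\alpha+t^2I/\beta)$, where the first term is omitted if $\alpha=0$. This matrix has trace $(\alpha+\beta)^2$. It therefore suffices to compute, to accuracy $\varepsilon'^2$, the minimum trace ellipsoid around the vertices of the polytope. This is a semidefinite program of size independent of $N$. □

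## 3 Tolerance analysis of resistor networks

In this section, each edge of a graph has a conductance that varies independently in a given interval. Two electrodes $s$ and $t$ are held at potentials $1$ and $0$, and we ask for the range of the potential at a node $o$. By the maximum principle, this range lies in $[0,1]$.

### 3.1 Grids with bounded contrast

A *grid network* is the nearest-neighbor graph on $\{0,\dots,n\}^d$, with the faces $x_1=n$ and $x_1=0$ as electrodes.

**Corollary 3.1.** *Fix $d\in\{2,3\}$ and $\Lambda$. For a grid network whose conductance intervals lie in $[1,\Lambda]$, the extreme potentials at any node can be computed to within $\varepsilon$ in $2^{\mathrm{poly}(1/\varepsilon)}n^d\log^2(n+1)$ operations.* ⋆

**Proof.** Scale the grid to the unit cube, and split each small cube into the $d!$ simplices spanned by its monotone edge paths. On such a simplex, each partial derivative is the difference quotient along a grid edge. Assigning every edge to one simplex represents the network by diagonal matrices $A_T$ with independent interval entries. The interpolated potential is $U=x_1+u$, where $u$ solves (2.2) with $F=-A\nabla x_1$. Conditions (2.3) hold with a larger constant.

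We use the following consequence of the Harnack inequality on graphs [11]. If a function is harmonic in the interior of $\{-n,\dots,2n\}^d$ for conductances in a fixed positive range, and is bounded by $2$, then its values at $x,x'\in\{0,\dots,n\}^d$ differ by at most $C(|x-x'|/n)^\alpha$. Here $C$ and $\alpha\in(0,1]$ depend only on $d$ and the range.

Our potential extends to such a function. Use even reflection across the free faces, doubling the conductances lying in them, and odd reflection about the electrode values across the electrodes. Thus $U$ is Hölder continuous on the unit cube, uniformly over the admissible conductances.

Hence $U(o)$ is within $\varepsilon/2$ of the mean of $U$ over the points of the cube at distance at most $\tau=(c\varepsilon)^{1/\alpha}$ from $o$. By Friedrichs' inequality, this mean has dual norm at most $C\tau^{-d/2}$ on $V$. Discretize the intervals as in Corollary 2.1, and apply Theorem 2.1 to the normalized mean, with accuracy $c\varepsilon\tau^{d/2}$. □

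### 3.2 General networks

Suppose now that each conductance ranges over $[\bar g,\kappa\bar g]$, where $\bar g$ is its nominal value. The next theorem applies, for instance, with $\kappa=1.01$.

**Theorem 3.1.** *Fix a rational $\kappa>1$ and $0<\varepsilon<1/2$. It is NP-hard to distinguish networks in which the potential at $o$ is always at most $\varepsilon$ from those in which it can be at least $1-\varepsilon$. This holds in each of the following classes:*

*(a) networks, with parallel edges allowed, in which all nominal conductances equal $1$;*

*(b) three-dimensional grid networks in which the ratios of nominal conductances are polynomially bounded.* ⋆

**Proof.** The potential at $o$ is the probability that a random walk from $o$, choosing edges in proportion to their conductances, reaches $s$ before $t$. We use the fact, familiar from [5], that small changes of conductances can steer such a walk.

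*1. Components.* Starting from $s,t$, we add components of two kinds. A *star* is a new node joined to a list of earlier nodes. A *divider* is a path of three edges between earlier nodes, with two new inner nodes. The edges of a component have equal nominal conductances.

We first consider the *forward walk*, which at each node uses only the edges of that node's own component. Its possible laws do not depend on the nominal values. A *coin* is a group of components with an entry node and two exit nodes. Its *bias* is the probability that the forward walk leaves by the first exit.

*2. Boards.* Given a coin, an integer $\nu$ and a threshold $\vartheta$, place a copy of the coin at each position $(i,j)$, $0\le j\le i<\nu$. Its first and second exits are the entries at $(i+1,j+1)$ and $(i+1,j)$. Identify $(\nu,j)$ with the first exit of the board if $j\ge\vartheta\nu$, and with the second otherwise.

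By Hoeffding's inequality, the board has bias at most $\exp(-2\gamma^2\nu)$ if all copies have bias at most $\vartheta-\gamma$. It has bias at least $1-\exp(-2\gamma^2\nu)$ if all copies have bias at least $\vartheta+\gamma$.

A star with two edges can have any bias in $[1/(1+\kappa),\kappa/(1+\kappa)]$. With $\vartheta=1/2$, we obtain a *switch* of constant size, which can direct the walk to either exit with any prescribed constant failure probability.

*3. A coin that tests satisfiability.* By the PCP theorem [4], it is NP-hard to distinguish satisfiable 3-SAT formulas from those in which every assignment violates at least a constant fraction $\gamma_1$ of the clauses. We may assume that each clause has only positive or only negative literals. Indeed, a mixed clause $C_+\vee C_-$ can be replaced by $C_+\vee w$ and $C_-\vee\neg w$, with a new variable $w$, which at most halves $\gamma_1$.

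For each variable, put a divider between the two exits. If its resistances are proportional to $r_1,r_2,r_3\in[1,\kappa]$, the probabilities of the first exit from its inner nodes are

$$a=\frac{r_2+r_3}{r_1+r_2+r_3}\le a^*\doteq\frac{2\kappa}{1+2\kappa},\qquad b=\frac{r_3}{r_1+r_2+r_3}\le b^*\doteq\frac{\kappa}{2+\kappa}.$$

Both bounds are attainable, but the first requires $r_2=\kappa$ and the second requires $r_2=1$. By compactness, there is $\gamma_0>0$ such that always $a\le a^*-\gamma_0$ or $b\le b^*-\gamma_0$. Take $\gamma_0,\gamma_1$ rational, and put $\gamma=\gamma_0\gamma_1/(4\kappa)$.

For each positive clause, use two switches with failure probability $\gamma$ to select among the $a$-nodes of its variables. Do the same with the $b$-nodes for each negative clause. The entry of the coin is a star joined to the entries of all $k$ clauses.

Give positive clauses the value $a^*$ and negative clauses the value $b^*$. Let $p^*$ be the largest weighted mean of these values with weights in $[1,\kappa]$. It is attained with weight $\kappa$ on positive clauses and $1$ on negative ones. If the formula is satisfiable, the coin can have bias at least $p^*-2\gamma$.

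In the other case, fix any conductances, and declare a variable true if $a>a^*-\gamma_0$. Each violated clause falls short of its value by at least $\gamma_0$. These clauses carry at least a fraction $\gamma_1/\kappa$ of the weight, so the bias is at most $p^*-4\gamma$.

Now form a board of these coins, with $\vartheta=p^*-3\gamma$, entry $o$ and exits $s,t$. For a sufficiently large constant $\nu$, its bias can be at least $1-\varepsilon/3$ in the first case, and is always at most $\varepsilon/3$ in the second.

*4. Nominal values.* Delete the components that the forward walk from $o$ cannot reach. This walk passes through at most $L$ components, where $L$ is a constant. Its expected number of steps is at most $L(1+\kappa)$.

Give the star at $o$ total nominal conductance $(6k)^L$. Proceeding backwards, give each other component a total nominal conductance equal to $B$ times that of the later edges attached to its nodes, where $B$ is a constant integer. Each component has $2$, $3$ or $k$ edges, so all nominal conductances are polynomially bounded positive integers.

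At each step, the true walk takes an edge of a later component with probability at most $3\kappa/(2B)$. Conditionally on not doing so, it moves as the forward walk. The two walks can therefore be coupled to agree, except with probability $3\kappa L(1+\kappa)/(2B)$. This is at most $\varepsilon/3$ for large $B$. Replacing each edge by parallel edges of nominal conductance $1$ proves (a).

*5. Embedding in a grid.* Number the nodes $1,\dots,n$, and merge parallel edges. In $\{0,\dots,n\}^3$, represent node $i$ by a *wire* formed by the row $\{(1,i,j):1\le j\le n\}$, the column $\{(2,j,i):1\le j\le n\}$, and the edge from $(1,i,i)$ to $(2,i,i)$. Extend the wires of $t$ and $s$ by straight paths to the faces $x_1=0$ and $x_1=n$, respectively.

For adjacent nodes $i<j$, put their nominal conductance on the edge from $(1,i,j)$ to $(2,i,j)$. Give wire edges nominal conductance $H\ge1$, and all remaining edges nominal conductance $1/H$.

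Consider the test potential equal to $1$ on the wire and electrode of $s$, and to $0$ elsewhere. Its energy is bounded by a polynomial in the input size, independently of $H$. The true potential minimizes the energy, so it varies by at most $\mathrm{poly}/\sqrt H$ along each wire.

Choose one potential from each wire, taking $1$ and $0$ for $s$ and $t$. Summing Kirchhoff's law over each of the other wires shows that these values satisfy the original equations with residual at most $\mathrm{poly}/\sqrt H$. The inverse of the original grounded Laplacian has entries at most $n$, since all its conductances are at least $1$. A polynomially large $H$ thus makes the error at $o$ at most $\varepsilon/3$, for all admissible conductances. This proves (b). □

**Remark 3.1.** The trivial upper bound $1$ overestimates the largest potential by at most $1$. Unless P = NP, no polynomial-time method can guarantee an overestimate of at most $0.99$ in either class. This applies to the relaxation of [9], and to its higher-order versions of any fixed order, whenever they are solved in polynomial time. ◀

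## 4 Conclusions

For uniformly elliptic equations on quasi-uniform meshes of a fixed domain, the conservatism of worst-case bounds can be reduced to any prescribed additive level at a cost nearly linear in the number of elements. For nodal potentials in resistor networks, neither the geometry nor the bound on the contrast can simply be dropped.

Some limitations remain. The errors are additive, the ellipsoids concern a fixed number of outputs, and the dependence on $\varepsilon$ is too large for direct use. Proposition 2.1 shows that this dependence cannot be polynomial in general, unless P = NP, but it does not cover linear outputs with interval data. That case is left open, as is the case of planar networks with unbounded contrast.

## Appendix

## A Proof of Lemma 2.1

The projector onto $\mathcal G$ acts separately on the $m$ components, so we take $m=1$. Let $\mathcal T_0,\mathcal T_1,\dots$ be the nested shape-regular triangulations obtained by regular refinement of $\mathcal T_0$. Let $S_j$ be the space of continuous piecewise linear functions on $\mathcal T_j$ that vanish on $D$. We use the following classical result [7, 18].

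**Lemma A.1 (Multilevel splitting).** *Every $w\in S_J$ can be written as $w=\sum_{j=0}^Jw_j$, with $w_j\in S_j$ and $\sum_j4^j\|w_j\|^2\le C\|\nabla w\|^2$, where $C$ does not depend on $J$.* ⋆

**1. A spanning family for $\mathcal G$.** Let $I_h$ denote nodal interpolation on the given mesh. For each hat function $\phi$ of $S_j$, $0\le j\le J$, define a *generator* of level $j$ by $\eta=2^{j(d-2)/2}I_h\phi\in V$. We also include, at level $J$, the hat functions of $V$ multiplied by $2^{J(d-2)/2}$.

A generator of level $j$ is supported within $C2^{-j}$ of its node, and satisfies $|\nabla\eta|\le C2^{jd/2}$. Any ball of radius $2^{-j}$ contains at most $C$ nodes of generators of that level. We attach $\eta$ to a dyadic cube of level $j$ whose closure contains its node. Let $W$ be the matrix whose columns are the Haar coefficients of the fields $\nabla\eta$.

For $u\in V$, let $w\in S_J$ be its nodal interpolant on $\mathcal T_J$. On a simplex of $\mathcal T_J$, both $|\nabla w|$ and $h^{-1}|u-w|$ are at most $C\sup|\nabla u|$, the supremum being over that simplex. Each simplex of either triangulation meets at most $C$ simplices of the other, and their volumes are comparable. Hence $\|\nabla w\|\le C\|\nabla u\|$ and $\|u-w\|\le Ch\|\nabla u\|$. The same argument applied to $I_hw$ gives $\|u-I_hw\|\le Ch\|\nabla u\|$.

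Using Lemma A.1, write

$$u=\sum_{j=0}^JI_hw_j+(u-I_hw).$$

Expand each $w_j$ and the last term in hat functions. The squared coefficients of the corresponding generators sum to at most

$$C\sum_j4^j\|w_j\|^2+Ch^{-2}\|u-I_hw\|^2\le C\|\nabla u\|^2.$$

Thus every $e\in\mathcal G$ equals $W\lambda$ with $\|\lambda\|\le C\|e\|$. Since $\|e\|^2=\lambda^TW^Te$, and since the columns of $W$ lie in $\mathcal G$,

$$\|W^Te\|\ge c\|e\|\ \text{ on }\mathcal G,\qquad W^Te=0\ \text{ on }\mathcal G^\perp.\tag{A.13}$$

**2. Decay between levels.** Let $W_{ij}$ be the block of $W$ for Haar level $i$ and generator level $j$. By (1.1), a Haar function $\chi$ of level $i$ is bounded by $C2^{id/2}$. Integrating over the smaller support gives

$$|\langle\chi,\nabla\eta\rangle|\le C2^{-d|i-j|/2}.$$

Each function of the finer level meets at most $C$ functions of the coarser level. We claim that each function of the coarser level gives at most $C2^{(d-1)|i-j|}$ non-zero entries. Let $Q$ be the cube of $\chi$.

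If $i>j$, then $\chi$ has zero mean, and $\eta$ comes from a hat function $\phi\in S_j$. The field $\nabla\eta$ is constant on $\hat Q$ unless $Q$ is within $C2^{-i}$ of a facet of a simplex in the support of $\phi$. There are at most $C2^{(d-1)(i-j)}$ such cubes.

If $i\le j$, suppose that the node of $\eta$ is farther than $C2^{-j}$ from $\partial\Omega$ and from the faces of the children of $Q$. Then $\int\nabla\eta=0$ and $\chi$ is constant on the support of $\eta$, so the entry vanishes. At most $C2^{(d-1)(j-i)}$ of the remaining generators meet $\hat Q$. This proves the claim.

The squared norm of a matrix is at most the product of its largest absolute row sum and column sum. Therefore

$$\|W_{ij}\|\le C2^{-|i-j|/2}.$$

Let $W_k$ collect the blocks with $|i-j|=k$. For fixed $i-j$, these blocks occupy disjoint rows and columns, so

$$\|W_k\|\le C2^{-k/2}.\tag{A.14}$$

Non-zero entries require overlapping supports, so $W_k$ has bandwidth $k+r_0$, for an integer constant $r_0$. By (A.13) and (A.14), $WW^T$ vanishes on $\mathcal G^\perp$ and has spectrum in $[c,C]$ on $\mathcal G$.

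**3. The projector.** For a small constant $c_0$ and some $n\le C\log(1/\theta)$, the matrix $(I-c_0WW^T)^n$ is thus within $\theta/2$ of the projector onto $\mathcal G^\perp$. Introduce the matrix polynomials

$$W(\zeta)=\sum_kW_k\zeta^{k+r_0},\qquad\big(I-c_0W(\zeta)W(\zeta)^T\big)^n=\sum_kG_k\zeta^k.$$

Since bandwidths add, $G_k$ has bandwidth $k$. By (A.14), $\|W(\zeta)\|\le C$ on the circle $|\zeta|=2^{1/4}$. Cauchy's estimate gives $\|G_k\|\le C^n2^{-k/4}$.

Hence, for some $r\le C\log(1/\theta)$, the matrix $\tilde G=\sum_{k\le r}G_k$ is within $\theta$ of the projector onto $\mathcal G^\perp$. We take

$$\tilde\Pi=\operatorname{diag}(I-\tilde G,\ \tilde G).$$

**4. Cost.** Each mesh node is located in $\mathcal T_0,\dots,\mathcal T_J$ in $O(J)$ operations. There are $O(N)$ generators, with total support size $O(N\log N)$. The Haar coefficients of each are found by summing up the dyadic tree, at a cost proportional to its support size plus $J$. So $W$ is computed in $O(N\log N)$ operations.

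The matrices $G_0,\dots,G_r$ require $O(nr^2)$ products of matrices of bandwidth at most $r$. Each product costs at most $\theta^{-C}N$ operations. □

**Remark A.1.** Let $K_0$ be the matrix with $x^TK_0x=\|x\|_E^2$, and let the columns of $B$ be the nodal vectors of the generators. Under the map $u\mapsto\nabla u$, the matrix $BB^TK_0$ corresponds to $WW^T$ on $\mathcal G$. It is thus self-adjoint for the energy inner product, with spectrum in $[c,C]$. The iteration $x\leftarrow x+c_0BB^T(y-K_0x)$ therefore solves $K_0x=y$ with relative energy error $\theta$ in $O(N\log N\log(1/\theta))$ operations. The gradient of the exact solution represents $y$, and has norm $\|y\|_*$. ◀
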